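\documentclass[11pt,aps,pra,notitlepage,nofootinbib,tightenlines]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumitem}
\setlist[enumerate]{noitemsep,partopsep=0pt,parsep=0pt}
\setlist[itemize]{noitemsep,partopsep=0pt,parsep=0pt}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\uu}{\uparrow\uparrow}
\newcommand{\ud}{\uparrow\downarrow}
\newcommand{\dd}{\downarrow\downarrow}
\allowdisplaybreaks

\begin{document}

\title{A hierarchy of R\'enyi mutual informations from alternating minimization}
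\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho_{AB}$ be a finite-dimensional quantum state. Alternating minimization of the Petz divergence $D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B)$, started at $\sigma_A=\rho_A$, returns the singly minimized Petz R\'enyi mutual information (PRMI) after one step, and for $\alpha\in[\frac12,1)$ it converges to the doubly minimized PRMI. We ask whether the steps in between also measure correlation. We show that no objective value after the first obeys data processing under local channels, but that for $\alpha\in[\frac12,1)$ a geometrically weighted average of the first $n$ values does, for every $n$. This gives an infinite hierarchy of additive R\'enyi mutual informations in closed form. Each level $n\geq2$ forbids local state transformations that are permitted by all other levels and by the three standard PRMIs, of all orders. For every positive $\alpha\neq1$, we also determine which linear combinations of the objective values obey data processing. In particular, for $\alpha<\frac12$ the levels $n\geq2$ obey it for classical states but not for quantum states. The main tool is an operator inequality for the iterates, which also gives an optimal dimension-independent stability bound for the minimizer when $\alpha\in(\frac12,1)$.
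\end{abstract}

\maketitle

\section{Introduction}

A measure of the correlation in a bipartite state should not increase when the two parties process their systems locally. If it is also additive on tensor products, then it constrains local transformations of any number of copies, with or without a catalyst. The mutual information has both properties, and so do several of its R\'enyi generalizations; see~\cite{rubboli2026entropic} for a review. The Petz divergence $D_\alpha$ gives rise to three standard ones,
\begin{align}
I_\alpha^{\uu}(A:B)_\rho&\coloneqq D_\alpha(\rho_{AB}\|\rho_A\otimes\rho_B),\\
I_\alpha^{\ud}(A:B)_\rho&\coloneqq\inf_{\tau_B}D_\alpha(\rho_{AB}\|\rho_A\otimes\tau_B),\\
I_\alpha^{\dd}(A:B)_\rho&\coloneqq\inf_{\sigma_A,\tau_B}D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B),\label{eq:dd}
\end{align}
called the non-minimized, singly minimized and doubly minimized \emph{Petz R\'enyi mutual information} (PRMI)~\cite{gupta2014multiplicativity,hayashi2016correlation,burri2024properties}. For classical states, the second is due to Sibson~\cite{sibson1969information} and the third was introduced in~\cite{tomamichel2018operational,lapidoth2019two}.

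The first two quantities have closed forms, while the third is computed iteratively. Building on classical results~\cite{kamatsuka2024algorithms,tsai2024linear}, Burri~\cite{burri2025alternating} proved that minimizing alternately over $\tau_B$ and $\sigma_A$ converges to $I_\alpha^{\dd}$ for $\alpha\in(\frac12,1)\cup(1,2]$, and recommended $\sigma_A=\rho_A$ as the initial state. With this choice, the objective value $v_k$ after $k$ partial minimizations is an explicit and additive function of $\rho_{AB}$. The sequence begins at $v_1=I_\alpha^{\ud}$ and tends to $I_\alpha^{\dd}$, both of which obey data processing in this range of $\alpha$. This leads to the question studied here: \emph{does the algorithm still measure correlation if it is stopped after finitely many steps?}

For the objective values themselves, the answer is no. For every positive $\alpha\neq1$ and every $k\geq2$, local processing of a classical state can increase $v_k$. For $\alpha\in[\frac12,1)$, however, the averages
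\begin{align}\label{eq:intro-level}
I_\alpha^{(n)}(A:B)_\rho\coloneqq\frac{v_n+sv_{n-1}+\dots+s^{n-1}v_1}{1+s+\dots+s^{n-1}},
\qquad s\coloneqq\frac{1-\alpha}{\alpha},
\end{align}
obey data processing for all quantum states and all local channels. We call $I_\alpha^{(n)}$ the \emph{PRMI of level $n$}. The levels decrease from $I_\alpha^{\ud}$ to $I_\alpha^{\dd}$ (Corollary~\ref{cor:hierarchy}), and none of them involves an optimization. For example,
\begin{align}
I_\alpha^{(2)}(A:B)_\rho=\frac{\alpha^2}{\alpha-1}\log\tr\Big[\Big(\tr_B\Big[\rho_{AB}^\alpha\big(\tr_A[\rho_{AB}^\alpha\rho_A^{1-\alpha}]\big)^{\frac{1-\alpha}{\alpha}}\Big]\Big)^{\frac1\alpha}\Big].
\end{align}
Data processing follows from an operator inequality, which is our first main result (Theorem~\ref{thm:operator}). If the normalization is omitted from the iteration, then for $\alpha\in[\frac12,1)$ a channel on one system can only increase the $\alpha$-th powers of the iterates on the other system. For $\alpha\in(\frac12,1)$, passing to the limit gives an optimal bound on how far a channel on $B$ can move the minimizing state on $A$ (Corollary~\ref{cor:stability}).

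Our second main result shows that the weights in~\eqref{eq:intro-level} and the range of $\alpha$ are forced (Theorem~\ref{thm:classification}). For $\alpha\in[\frac12,1)$, a linear combination of objective values obeys data processing if and only if it is a non-negative combination of levels. For $\alpha\in(0,\frac12)\cup(1,2]$ only the first level remains, and for $\alpha>2$ none does. The threshold at $\frac12$ is a quantum effect, since for classical states all levels obey data processing throughout $\alpha\in(0,1)$.

Our third main result shows that the levels are new constraints (Theorem~\ref{thm:independence}). For each $\alpha\in[\frac12,1)$ and $n\geq2$, we construct two classical states that $I_\alpha^{(n)}$ orders in one way, while all other levels and the three standard PRMIs, of all orders, order them in the opposite way.

\paragraph*{Related work.}
The convergence analyses in~\cite{kamatsuka2024algorithms,tsai2024linear,burri2025alternating} keep the state fixed. To our knowledge, the behavior of the iterates under local channels has not been studied. The closest earlier constructions are the conditional entropies of Rubboli, Goodarzi and Tomamichel~\cite{rubboli2024quantum} and related families of mutual informations~\cite{li2025two,clubsandwiched2026}. These connect a non-minimized quantity with a singly minimized one, whereas the levels lie between the singly and the doubly minimized PRMI. At $\alpha=\frac12$ our recursion is linear, and the levels are relatives of the integer R\'enyi reflected entropies, whose monotonicity is due to Dutta and Faulkner~\cite{dutta2021canonical}; see also~\cite{burri2025minreflected}. Our proof of Theorem~\ref{thm:operator} rests on a nested version of Lieb's concavity theorem~\cite{lieb1973convex}. We derive it by the method of Epstein~\cite{epstein1973remarks}, which Hiai~\cite{hiai2013concavity} developed for closely related trace functions.

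\paragraph*{Outline.}
Section~\ref{sec:preliminaries} fixes notation and states the known results that we use. Section~\ref{sec:main} defines the levels and presents data processing (\ref{ssec:dpi}), the classification (\ref{ssec:classification}) and the independence of the levels (\ref{ssec:independence}). Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendices.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Notation}
Hilbert spaces are complex and finite-dimensional, and logarithms are natural. We write $\mathcal S(A)$ for the set of states on $A$ and omit tensor factors that are identities. Powers of a positive semidefinite operator are taken on its support. For an operator $T$, we set $\im T\coloneqq(T-T^\dagger)/(2i)$. A channel is a completely positive trace-preserving map.

A classical-classical (CC) state is diagonal in a fixed product basis, and we identify it with its probability mass function (PMF). A real function $F$ of bipartite states is \emph{monotone} if
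\begin{align}\label{eq:monotone}
F((\Lambda_A\otimes\Lambda_B)(\rho_{AB}))\leq F(\rho_{AB})
\end{align}
for all states $\rho_{AB}$ and all channels $\Lambda_A,\Lambda_B$, in all dimensions. It is \emph{classically monotone} if~\eqref{eq:monotone} holds for CC states and classical channels.

The direct sum of operators on $A_1B_1$ and $A_2B_2$ is regarded as an operator on $(A_1\oplus A_2)\otimes(B_1\oplus B_2)$. For a PMF $p$, let $C_p\coloneqq\sum_xp(x)\proj{x,x}$ be the perfectly correlated state. We write $U_d$ for $C_p$ with $p$ uniform on $d$ letters. The R\'enyi entropy is $H_\mu(p)\coloneqq\frac1{1-\mu}\log\sum_{x:p(x)>0}p(x)^\mu$, extended by continuity to $\mu\in[-\infty,\infty]$. We abbreviate $I_\alpha^{\dd}(A:B)_\rho$ to $I_\alpha^{\dd}(\rho)$, and likewise for the other measures.

\subsection{Petz divergence}
Let $\alpha\in(0,1)\cup(1,\infty)$ and let $\rho,\sigma$ be states. The Petz divergence~\cite{petz1986quasi} is
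\begin{align}
D_\alpha(\rho\|\sigma)\coloneqq\frac{1}{\alpha-1}\log Q_\alpha(\rho\|\sigma),
\qquad Q_\alpha(\rho\|\sigma)\coloneqq\tr[\rho^\alpha\sigma^{1-\alpha}],
\end{align}
with the value $\infty$ if $\alpha>1$ and the support of $\sigma$ does not contain that of $\rho$. It is non-negative and vanishes only for $\rho=\sigma$. We use the following known facts.

\emph{Data processing.} $D_\alpha$ does not increase under channels if $\alpha\leq2$, and the same holds for every $\alpha$ in the classical case~\cite{petz1986quasi,tomamichel2016quantum}. Hence the three standard PRMIs are monotone for $\alpha\leq2$ and classically monotone for every $\alpha$.

\emph{Partial minimization.} Suppose that $D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B)$ is finite for some $\tau_B$. Then the minimum over $\tau_B$ is attained at the state proportional to $(\tr_A[\rho_{AB}^\alpha\sigma_A^{1-\alpha}])^{1/\alpha}$, and~\cite{gupta2014multiplicativity,hayashi2016correlation}
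\begin{align}\label{eq:sibson}
\min_{\tau_B}D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B)=\frac{\alpha}{\alpha-1}\log\tr\big[(\tr_A[\rho_{AB}^\alpha\sigma_A^{1-\alpha}])^{1/\alpha}\big].
\end{align}

\emph{Double minimization.} For $\alpha\in(\frac12,1)$, the minimizer in~\eqref{eq:dd} is unique. Both $I_\alpha^{\ud}$ and $I_\alpha^{\dd}$ tend to the mutual information as $\alpha\to1$~\cite{hayashi2016correlation,burri2024properties}. For CC states and $\alpha\in(\frac12,1)\cup(1,\infty)$, the objective values of alternating minimization started at $\rho_A$ converge to $I_\alpha^{\dd}$; see~\cite{kamatsuka2024algorithms,tsai2024linear} and~\cite[Appendix~A]{burri2025alternating}.

\section{Main results}\label{sec:main}

\emph{Problem formulation.} We want to know which linear combinations of the objective values of alternating minimization, started at $\rho_A$, are monotone. It is convenient to run the iteration without normalizing it. For $\alpha\in(0,1)\cup(1,\infty)$, we put
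\begin{align}
s\coloneqq\frac{1-\alpha}{\alpha},\qquad \nu_k\coloneqq\nu_k(\alpha)\coloneqq1+s+\dots+s^k\quad(k\geq0).
\end{align}
Thus $\nu_0=1$, $\nu_1=1/\alpha$ and $\nu_{k+1}=1+s\nu_k$. For $\alpha<1$, the sequence $(\nu_k)$ is strictly increasing. For $\alpha>1$, we have $s\in(-1,0)$ and
\begin{align}\label{eq:nu-order}
0<\nu_1<\nu_3<\nu_5<\dots<\nu_4<\nu_2<\nu_0=1.
\end{align}

\begin{defn}[Unnormalized iteration]\label{def:iteration}
For a non-zero operator $\rho_{AB}\geq0$, let
\begin{align}
L_\rho(X_A)\coloneqq\tr_A[\rho_{AB}^\alpha X_A],\qquad L_\rho^\dagger(Y_B)\coloneqq\tr_B[\rho_{AB}^\alpha Y_B].
\end{align}
Define $M_k=M_k(\rho)$ and $T_k=T_k(\rho)$ for $k\geq0$ by
\begin{align}\label{eq:recursion}
M_0\coloneqq\rho_A^\alpha,\qquad
M_{k+1}\coloneqq\begin{cases}L_\rho(M_k^s)&k\text{ even},\\ L_\rho^\dagger(M_k^s)&k\text{ odd},\end{cases}
\qquad T_k\coloneqq\tr[M_k^{1/\alpha}].
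\end{align}
If $\rho_{AB}$ is a state and $n\geq1$, its \emph{PRMI of order $\alpha$ and level $n$} is
\begin{align}\label{eq:level}
I_\alpha^{(n)}(A:B)_\rho\coloneqq\frac{\log T_n(\rho)}{1-\nu_n}.
\end{align}
\end{defn}

The maps $L_\rho,L_\rho^\dagger$ are positive. The operator $M_k$ has the same support as $\rho_A$ for even $k$, and as $\rho_B$ for odd $k$.

\begin{rem}[Relation to the objective values]\label{rem:values}
Let $\rho_{AB}$ be a state. The states $\omega_k\coloneqq M_k^{1/\alpha}/T_k$ are the iterates of alternating minimization started at $\omega_0=\rho_A$. For $k\geq1$, let $v_k$ be the divergence $D_\alpha$ of $\rho_{AB}$ from the tensor product of $\omega_{k-1}$ and $\omega_k$. (The value called $x_m$ in~\cite{burri2025alternating} is $v_{2m+1}$.) The sequence $(v_k)$ is non-increasing, and~\eqref{eq:sibson} gives
\begin{align}\label{eq:T-v}
\log T_k=s\log T_{k-1}-sv_k.
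\end{align}
Since $T_0=1$, the definitions~\eqref{eq:intro-level} and~\eqref{eq:level} agree. Conversely, $v_1=I_\alpha^{(1)}=I_\alpha^{\ud}$ and
\begin{align}\label{eq:v-levels}
v_k=\nu_{k-1}I_\alpha^{(k)}+(1-\nu_{k-1})I_\alpha^{(k-1)}\qquad(k\geq2).
\end{align}
So $v_1,\dots,v_n$ and $I_\alpha^{(1)},\dots,I_\alpha^{(n)}$ have the same linear span.
\end{rem}

\begin{rem}[Rules of calculation]\label{rem:rules}
By induction, $M_k$ respects tensor products and direct sums, and $M_k(c\rho)=c^{\alpha\nu_k}M_k(\rho)$ for $c>0$. Hence
\begin{align}\label{eq:rules}
T_k(c\rho)=c^{\nu_k}T_k(\rho),\quad
T_k(\rho\otimes\rho')=T_k(\rho)T_k(\rho'),\quad
T_k(\rho\oplus\rho')=T_k(\rho)+T_k(\rho').
\end{align}
In particular, $I_\alpha^{(n)}(C_p)=H_{\nu_n}(p)$. For a pure state whose marginals have eigenvalues $p(x)$, the operator $M_k$ has eigenvalues $p(x)^{\alpha(2\nu_k-1)}$, so that $I_\alpha^{(n)}=2H_{2\nu_n-1}(p)$.
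\end{rem}

\begin{rem}[An objective value that increases]
Let $\alpha=\frac12$ and $\rho=C_p$. Then $v_3=\log(\sum_xp(x)^3/\sum_xp(x)^4)$. By merging letters, the two parties can turn $p=(\frac12,\frac18,\frac18,\frac18,\frac18)$ into $(\frac12,\frac14,\frac14)$. This raises $v_3$ from $\log\frac{136}{65}$ to $\log\frac{20}{9}$.
\end{rem}

\subsection{Data processing for $\alpha\in[\frac12,1)$}\label{ssec:dpi}

The first theorem compares the runs of the iteration before and after a local channel. It is proved in Appendix~\ref{app:operator}.

\begin{thm}[Operator data processing]\label{thm:operator}
Let $\alpha\in[\frac12,1)$ and $\rho\in\mathcal S(AB)$.
\begin{enumerate}[label=(\alph*)]
\item If $\rho'$ is obtained from $\rho$ by a channel on $B$, then $M_k(\rho')\geq M_k(\rho)$ for all even $k$.
\item If $\rho'$ is obtained from $\rho$ by a channel on $A$, then $M_k(\rho')\geq M_k(\rho)$ for all odd $k$.
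\end{enumerate}
In both cases, $T_k(\rho')\geq T_k(\rho)$ for all $k$.
\end{thm}

\begin{rem}[The limit $\alpha\to1$]
For $\rho_{AB}>0$, we have
\begin{align}
M_2(\rho)=\rho_A-(1-\alpha)\tr_B[\rho_{AB}(\log\rho_{AB}-\log\rho_B)]+\mathcal O((1-\alpha)^2).
\end{align}
If the channel in~(a) is a partial trace, the first-order term of the case $k=2$ is therefore Kim's operator extension of strong subadditivity~\cite{kim2012operator}.
\end{rem}

Theorem~\ref{thm:operator} makes every level a R\'enyi mutual information. The next two corollaries are proved in Appendix~\ref{app:corollaries}.

\begin{cor}[Hierarchy]\label{cor:hierarchy}
Let $\alpha\in[\frac12,1)$ and $n\geq1$.
\begin{enumerate}[label=(\alph*)]
\item $I_\alpha^{(n)}$ is monotone, and it is additive on tensor products.
\item $I_\alpha^{\ud}=I_\alpha^{(1)}\geq I_\alpha^{(2)}\geq\dots\geq I_\alpha^{\dd}$, and $\lim_{k\to\infty}I_\alpha^{(k)}(\rho)=I_\alpha^{\dd}(\rho)$ for every state $\rho$.
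\item $I_\alpha^{(n)}(\rho)\geq0$, with equality if and only if $\rho$ is a product state.
\item $I_\alpha^{(n)}(\rho)$ tends to the mutual information of $\rho$ as $\alpha\nearrow1$.
\end{enumerate}
\end{cor}

The operator inequality also passes to the limit of the iteration. There it says that a channel on $B$ that destroys little correlation changes the optimal state on $A$ only slightly, in a multiplicative sense and uniformly in the dimension.

\begin{cor}[Stability of the minimizer]\label{cor:stability}
Let $\alpha\in(\frac12,1)$, and let $\rho'$ be obtained from $\rho\in\mathcal S(AB)$ by a channel on $B$. Let $\hat\sigma_A$ and $\hat\sigma_A'$ be the states on $A$ that attain the minimum in~\eqref{eq:dd} for $\rho$ and $\rho'$, respectively. Then
\begin{align}\label{eq:stability}
\hat\sigma_A^\alpha\leq\exp\left(\frac{\alpha(1-\alpha)}{2\alpha-1}\big(I_\alpha^{\dd}(\rho)-I_\alpha^{\dd}(\rho')\big)\right)(\hat\sigma_A')^\alpha.
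\end{align}
The constant $\frac{\alpha(1-\alpha)}{2\alpha-1}$ cannot be lowered.
\end{cor}

\subsection{Classification for $\alpha\in(0,1)\cup(1,\infty)$}\label{ssec:classification}

By Remark~\ref{rem:values}, every linear combination of objective values can be written in terms of levels. The following theorem therefore solves the problem formulated above. It is proved in Appendix~\ref{app:classification}.

\begin{thm}[Monotone combinations]\label{thm:classification}
Let $\alpha\in(0,1)\cup(1,\infty)$ and $F=\sum_{k=1}^nc_kI_\alpha^{(k)}$ with $c_1,\dots,c_n\in\mathbb R$.
\begin{enumerate}[label=(\alph*)]
\item $F$ is monotone if and only if one of the following holds:
\begin{itemize}
\item $\alpha\in[\frac12,1)$ and $c_k\geq0$ for all $k$;
\item $\alpha\in(0,\frac12)\cup(1,2]$, $c_1\geq0$ and $c_k=0$ for all $k\geq2$;
\item $\alpha>2$ and $c_k=0$ for all $k$.
\end{itemize}
\item $F$ is classically monotone if and only if one of the following holds:
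\begin{itemize}
\item $\alpha<1$ and $c_k\geq0$ for all $k$;
\item $\alpha>1$, $c_1\geq0$ and $c_k=0$ for all $k\geq2$.
\end{itemize}
\end{enumerate}
In particular, no objective value $v_k$ with $k\geq2$ is classically monotone.
\end{thm}

\begin{rem}[Size of the counterexamples for $\alpha<\frac12$]
For every $\alpha<\frac12$ and $n\geq2$, the proof gives a violation in which $A$ is classical with four letters, $B$ is a quantum system of dimension four, and the channel merges two letters of $A$.
\end{rem}

\subsection{Independence of the levels}\label{ssec:independence}

The last theorem shows that the constraint given by one level does not follow from the other levels or from the standard PRMIs, even if all orders are used at once. It is proved in Appendix~\ref{app:independence}.

\begin{thm}[Independence]\label{thm:independence}
Let $\alpha\in[\frac12,1)$ and $n\geq2$. There are CC states $\rho,\rho'$ such that
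\begin{align}
I_\alpha^{(n)}(\rho)<I_\alpha^{(n)}(\rho'),\qquad\text{but}\qquad J(\rho)>J(\rho')
\end{align}
whenever $J$ is the mutual information, $I_\beta^{\uu}$, $I_\beta^{\ud}$, $I_\beta^{\dd}$, or $I_\beta^{(m)}$ with $m\neq n$. Here $\beta\in(0,1)\cup(1,\infty)$ is arbitrary, and the roles of $A$ and $B$ in $J$ may be exchanged.
\end{thm}

By Corollary~\ref{cor:hierarchy}~(a), local channels cannot convert $\rho^{\otimes N}\otimes\kappa$ exactly into $(\rho')^{\otimes N}\otimes\kappa$, for any $N\geq1$ and any bipartite quantum state $\kappa$. None of the measures $J$ detects this.

\begin{rem}[Two-parameter mutual information]\label{rem:two-parameter}
The proof shows that the list in Theorem~\ref{thm:independence} may also include the two-parameter quantities of~\cite{li2025two},
\begin{align}\label{eq:two-parameter}
\frac{\beta}{\lambda(\beta-1)}\log\sum_yP_Y(y)\Big(\sum_xP_X(x)^{1-\beta}P_{X|Y}(x|y)^\beta\Big)^{\lambda/\beta},
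\end{align}
for $\beta<1$ with $\lambda\in(0,1]$, and for $\beta>1$ with $\lambda>0$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
We have determined which linear combinations of the objective values of alternating minimization, started at $\rho_A$, obey data processing. Beyond the first step, the outcome depends on the order:
\begin{itemize}
\item for $\alpha\in[\frac12,1)$, every step yields a new additive and monotone measure of correlation;
\item for $\alpha\in(0,\frac12)$, the resulting measures are classically monotone but not monotone;
\item for $\alpha>1$, they are not even classically monotone.
\end{itemize}
For $\alpha\in[\frac12,1)$, the doubly minimized PRMI is thus a decreasing limit of closed-form quantities that share its additivity and monotonicity.

We have not found an operational interpretation of the levels $n\geq2$. Since the two ends of the hierarchy determine error exponents in state discrimination~\cite{hayashi2016correlation,burri2024operational}, it is natural to look for one there. We also do not know whether $I_\alpha^{(n)}$ is non-decreasing in $\alpha$ on $[\frac12,1)$, or whether the classical levels of order $\alpha<\frac12$ have some other closed-form quantum extension that is additive and monotone.

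\appendix

\section{Proofs for Section~\ref{ssec:dpi}}

\subsection{Lemmas for Theorem~\ref{thm:operator}}

For $r=1$, the following lemma is a form of Lieb's concavity theorem~\cite{lieb1973convex}. It differs from~\cite[Theorem~1.1]{hiai2013concavity} in that the outer power acts on one factor only. The proof follows Epstein's method~\cite{epstein1973remarks,hiai2013concavity}.

\begin{lem}[Nested concavity]\label{lem:concavity}
Let $p,q,r\in(0,1]$ satisfy $p+qr=1$, and let $\Phi,\Psi$ be positive linear maps with values in the same matrix algebra. Then
\begin{align}
f(X,Y)\coloneqq\tr[\Phi(X^p)\Psi(Y^q)^r]
\end{align}
is jointly concave in $X\geq0$ and $Y\geq0$.
\end{lem}

\begin{proof}
By continuity, we may assume that $X,Y>0$ and that $\Phi,\Psi$ preserve positive definiteness. Powers of operators that are not self-adjoint refer to the principal branch. For $\theta\in(0,\pi]$, let
\begin{align}
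\Sigma_\theta\coloneqq\{T:\im T>0\text{ and }\im(e^{-i\theta}T)<0\}.
\end{align}
The eigenvalues of any $T\in\Sigma_\theta$ have arguments in $(0,\theta)$. The maps $\Phi,\Psi$ preserve $\Sigma_\theta$ because they commute with $\im$. We need two more properties.

\emph{(i) If $T\in\Sigma_\theta$ and $a\in(0,1]$, then $T^a\in\Sigma_{a\theta}$.} For $a<1$,
\begin{align}
T^a=\frac{\sin\pi a}{\pi}\int_0^\infty\big(1-u(T+u)^{-1}\big)u^{a-1}\,\mathrm du,
\end{align}
and $-\im[(T+u)^{-1}]=(T+u)^{-1}(\im T)(T^\dagger+u)^{-1}$. So if $\im T$ is definite, then $\im T^a$ is definite with the same sign. Apply this to $T$ and to $e^{-i\theta}T$, and use $(e^{-i\theta}T)^a=e^{-ia\theta}T^a$.

\emph{(ii) If $S\in\Sigma_\theta$, $T\in\Sigma_{\theta'}$ and $\theta+\theta'=\pi$, then $\im\tr[ST]>0$.} We can write $S=S_0+e^{i\theta}S_1$ with $S_0\coloneqq-\im(e^{-i\theta}S)/\sin\theta>0$ and $S_1\coloneqq\im S/\sin\theta>0$. Likewise, $T=R_0+e^{i\theta'}R_1$ with $R_0,R_1>0$. Then $\im\tr[ST]=\sin\theta\,\tr[S_1R_0]+\sin\theta'\,\tr[S_0R_1]>0$.

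Now fix self-adjoint $\Delta_X,\Delta_Y$. The function $g(t)\coloneqq f(X+t\Delta_X,Y+t\Delta_Y)$ is holomorphic near $0$ and real for real $t$. We must show that $g''(0)\leq0$. If $\im z>0$, then $zX+\Delta_X$ and $zY+\Delta_Y$ lie in $\Sigma_\pi$. By~(i),
\begin{align}
\Phi((zX+\Delta_X)^p)\in\Sigma_{p\pi},\qquad\Psi((zY+\Delta_Y)^q)^r\in\Sigma_{qr\pi}.
\end{align}
By~(ii), the holomorphic function $F(z)\coloneqq f(zX+\Delta_X,zY+\Delta_Y)$ has positive imaginary part on the upper half-plane.

If a scalar $w$ and the spectrum of $wS$ both lie in the upper half-plane, then $(wS)^a=w^aS^a$. Using this three times gives $F(z)=z^{p+qr}g(1/z)=zg(1/z)$ for large $|z|$. Hence
\begin{align}
h(z)\coloneqq F(z)-g(0)z-g'(0)=\frac{g''(0)}{2z}+\mathcal O(|z|^{-2})\qquad(|z|\to\infty).
\end{align}
The harmonic function $\im h$ is at least $-g(0)\im z$ and tends to $0$ at infinity. By the minimum principle, $\im h\geq0$ on the upper half-plane. Letting $z\to\infty$ along the imaginary axis gives $g''(0)\leq0$.
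\end{proof}

\begin{lem}[One round of the iteration]\label{lem:round}
Let $\alpha\in[\frac12,1)$, and let $\rho'$ be obtained from $\rho\in\mathcal S(AB)$ by a channel on $B$. Then, for all $X\geq0$ on $A$,
\begin{align}\label{eq:round}
L_{\rho'}^\dagger(L_{\rho'}(X)^s)\geq L_\rho^\dagger(L_\rho(X)^s).
\end{align}
For CC states, classical channels and diagonal $X$, this holds for all $\alpha\in(0,1)$.
\end{lem}

\begin{proof}
Fix $\tilde X\geq0$ on $A$ and let
\begin{align}
f(\rho)\coloneqq\tr[\tilde XL_\rho^\dagger(L_\rho(X)^s)]=\tr[L_\rho(\tilde X)L_\rho(X)^s].
\end{align}
It suffices to show that $f(\rho')\geq f(\rho)$. Both $L_\rho(\tilde X)$ and $L_\rho(X)$ are images of $\rho^\alpha$ under positive linear maps. Since $s\in(0,1]$ and $\alpha+\alpha s=1$, Lemma~\ref{lem:concavity} shows that $f$ is concave. Moreover, $f$ is invariant under isometries on $B$. It is also unchanged if an uncorrelated state $\pi_E$ is appended to $B$, because this multiplies $f$ by $\tr[\pi_E^{\alpha+\alpha s}]=1$.

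We conclude by the usual averaging argument. Let $V:B\to B'E$ be a Stinespring isometry of the channel. The Haar average of $V\rho V^\dagger$ over the unitaries on $E$ is $\rho'\otimes\pi_E$, with $\pi_E$ maximally mixed. Hence $f(\rho')=f(\rho'\otimes\pi_E)\geq f(V\rho V^\dagger)=f(\rho)$.

For a CC state with PMF $P$, the entry at $x$ of the right-hand side of~\eqref{eq:round} is $\sum_yh(P(\cdot,y))$, where
\begin{align}
h(w)\coloneqq w(x)^\alpha N(w)^{1-\alpha},\qquad N(w)\coloneqq\Big(\sum_{x'}X(x')w(x')^\alpha\Big)^{1/\alpha}.
\end{align}
For $\alpha\in(0,1)$, the function $N$ is concave on non-negative vectors, and so is the weighted geometric mean $h$. As $h$ is homogeneous of degree one, it is superadditive. Thus, for a classical channel $W$,
\begin{align}
\sum_{y'}h\Big(\sum_yW(y'|y)P(\cdot,y)\Big)\geq\sum_{y',y}W(y'|y)h(P(\cdot,y))=\sum_yh(P(\cdot,y)),
\end{align}
which is~\eqref{eq:round}.
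\end{proof}

\subsection{Proof of Theorem~\ref{thm:operator}}\label{app:operator}
\begin{proof}
Write $M_k',T_k'$ for the quantities that belong to $\rho'$. The map $M\mapsto M^s$ is operator monotone because $s\in(0,1]$.

\emph{Case 1: channel on $B$.} We have $M_0'=M_0$. Suppose that $M_k'\geq M_k$ for some even $k$, and let $X\coloneqq M_k^s$. Then $(M_k')^s\geq X$, so $M_{k+1}'\geq L_{\rho'}(X)$. By Lemma~\ref{lem:round},
\begin{align}\label{eq:induction}
M_{k+2}'\geq L_{\rho'}^\dagger(L_{\rho'}(X)^s)\geq L_\rho^\dagger(L_\rho(X)^s)=M_{k+2}.
\end{align}
This proves~(a) by induction. Since $M\mapsto\tr[M^{1/\alpha}]$ is increasing, $T_k'\geq T_k$ for even $k$. Using $1/\alpha=1+s$ and Lemma~\ref{lem:round} again, we obtain
\begin{align}\label{eq:induction-trace}
T_{k+1}'\geq\tr[L_{\rho'}(X)^{1+s}]=\tr[XL_{\rho'}^\dagger(L_{\rho'}(X)^s)]\geq\tr[XL_\rho^\dagger(L_\rho(X)^s)]=T_{k+1}.
\end{align}

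\emph{Case 2: channel on $A$.} For every state $\tau_B$, data processing for the Petz divergence gives
\begin{align}
\tr[M_1'\tau_B^{1-\alpha}]=Q_\alpha(\rho'_{A'B}\|\rho'_{A'}\otimes\tau_B)\geq Q_\alpha(\rho_{AB}\|\rho_A\otimes\tau_B)=\tr[M_1\tau_B^{1-\alpha}].
\end{align}
Hence $M_1'\geq M_1$. From here on,~\eqref{eq:induction} and~\eqref{eq:induction-trace} apply to odd $k$, with the roles of $A$ and $B$ exchanged. Finally, $T_0'=T_0=1$.
\end{proof}

\begin{rem}[Classical case]\label{rem:classical}
For CC states and classical channels, all $M_k$ are diagonal, and $M\mapsto M^s$ preserves the order of diagonal matrices for every $s>0$. By the second part of Lemma~\ref{lem:round}, the proof then works for all $\alpha\in(0,1)$. So every level is classically monotone in this range.
\end{rem}

\subsection{Proofs of Corollaries~\ref{cor:hierarchy} and~\ref{cor:stability}}\label{app:corollaries}
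\begin{proof}[Proof of Corollary~\ref{cor:hierarchy}]
Since $\nu_n>1$, part~(a) follows from Theorem~\ref{thm:operator}, applied to one channel at a time, and from~\eqref{eq:rules}.

By~\eqref{eq:intro-level}, $I_\alpha^{(k)}$ is a convex combination of $v_1\geq\dots\geq v_k\geq I_\alpha^{\dd}$, and $I_\alpha^{(k+1)}$ is a convex combination of $I_\alpha^{(k)}$ and $v_{k+1}$. This gives the inequalities in~(b).

For $\alpha>\frac12$, the limit in~(b) can be read off from~\cite{burri2025alternating}. The following comparison also covers $\alpha=\frac12$. By continuity of $Q_\alpha$, a minimizer $(\sigma_A,\tau_B)$ of~\eqref{eq:dd} exists. After a partial minimization, we may assume that $\sigma_A$ is supported in the support of $\rho_A$. Let $\lambda$ be the smallest non-zero eigenvalue of $\rho_A$, and run the recursion~\eqref{eq:recursion} from $\tilde M_0\coloneqq(\lambda\sigma_A)^\alpha\leq M_0$. Every step preserves the operator order, so $\tilde T_k\leq T_k$. All objective values of this run equal $I_\alpha^{\dd}(\rho)$. Hence~\eqref{eq:T-v} gives $\log\tilde T_k=s^k\log\lambda-(\nu_k-1)I_\alpha^{\dd}(\rho)$, and
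\begin{align}
I_\alpha^{(k)}(\rho)\leq I_\alpha^{\dd}(\rho)+\frac{s^k}{\nu_k-1}\log\frac1\lambda.
\end{align}
As $s^k/(\nu_k-1)\leq1/k$, this proves~(b).

Parts~(c) and~(d) hold for $I_\alpha^{\ud}$ and $I_\alpha^{\dd}$, so they follow from~(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stability}]
We have $I_\alpha^{\dd}\leq v_k\leq I_\alpha^{(k)}$, so $v_k\to I_\alpha^{\dd}(\rho)$. By compactness and uniqueness of the minimizer, $\omega_{2k}\to\hat\sigma_A$. Moreover, $\nu_k-1\to\frac{1-\alpha}{2\alpha-1}$. Therefore,
\begin{align}\label{eq:limit-M}
\lim_{k\to\infty}M_{2k}(\rho)=\lim_{k\to\infty}T_{2k}^\alpha\omega_{2k}^\alpha=\exp\left(-\frac{\alpha(1-\alpha)}{2\alpha-1}I_\alpha^{\dd}(\rho)\right)\hat\sigma_A^\alpha.
\end{align}
The same holds for $\rho'$, and~\eqref{eq:stability} follows from Theorem~\ref{thm:operator}~(a).

For optimality, let $\rho=U_3$ with letters $0,1,2$, and let the channel merge the letters $1$ and $2$ of $B$. Then $I_\alpha^{\dd}(\rho)=\log3>\log2\geq I_\alpha^{\dd}(\rho')$. Both states have the direct summand $\frac13\proj{0,0}$, so $\bra0M_{2k}\ket0=3^{-\alpha\nu_{2k}}$ for both. By~\eqref{eq:limit-M}, the two sides of~\eqref{eq:stability} have the same positive diagonal entry at $0$.
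\end{proof}

\section{Proofs for Section~\ref{ssec:classification}}\label{app:classification}

We first reduce Theorem~\ref{thm:classification} to single levels, and then construct the counterexamples.

\subsection{Isolating one level}

Different levels scale with different exponents $\nu_k$, which allows us to separate them. A comparable sign condition is known for additive monotone divergences, which are positive mixtures of R\'enyi divergences~\cite{mu2021blackwell}.

\begin{lem}[Isolation]\label{lem:isolation}
Let $\alpha\in(0,1)\cup(1,\infty)$. If $\sum_{k=1}^nc_kI_\alpha^{(k)}$ is monotone, then for each $j$ we have $c_j\geq0$, and $c_j>0$ is possible only if $I_\alpha^{(j)}$ is monotone. The same holds for classical monotonicity.
\end{lem}

\begin{proof}
Fix $j$, and let $\rho'$ be obtained from $\rho$ by local channels. The numbers $u_i\coloneqq\nu_i-1$, $1\leq i\leq n$, are distinct. Choose $K\geq\max_i(u_i^2+2u_i)$. For $N\geq1$, let
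\begin{align}
R_i\coloneqq N^{-u_i^2}U_{d_i},\qquad d_i\coloneqq\lceil N^{K-2u_i-u_i^2}\rceil.
\end{align}
By~\eqref{eq:rules}, $T_k(R_i)=N^{-u_i^2(1+u_k)}d_i^{-u_k}$. Up to a factor that is bounded above and below uniformly in $N$, this equals
\begin{align}
N^{u_k^2-Ku_k-(u_k-u_i)^2}.
\end{align}
Hence $T_k(R_i)/T_k(R_k)\to0$ for $i\neq k$ as $N\to\infty$.

Let $\rho_N$ be the state proportional to $(R_j\otimes\rho)\oplus\bigoplus_{i\neq j}R_i$, and define $\rho_N'$ from $\rho'$ in the same way. Each party can read the label $i$ and apply its channel if $i=j$. So $\rho_N'$ is obtained from $\rho_N$ by local channels, and everything is classical if the original states and channels are. The two normalization constants are equal. By~\eqref{eq:rules}, the ratio $T_k(\rho_N)/T_k(\rho_N')$ therefore tends to $T_j(\rho)/T_j(\rho')$ for $k=j$, and to $1$ for $k\neq j$. The assumed monotonicity gives
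\begin{align}
c_j\big(I_\alpha^{(j)}(\rho)-I_\alpha^{(j)}(\rho')\big)\geq0.
\end{align}
Taking $\rho=U_2$ and a product state $\rho'$ shows that $c_j\geq0$. If $c_j>0$, the inequality says that $I_\alpha^{(j)}$ is monotone.
\end{proof}

\subsection{Counterexamples}

\emph{Notation.} Channels preserve the trace and $T_n$ is homogeneous, so we may work with unnormalized operators. To violate monotonicity of level $n$, we need local channels that decrease $T_n$ if $\alpha<1$, and that increase $T_n$ if $\alpha>1$.

In all examples $A$ is classical, that is, $\rho=\sum_x\proj x\otimes\rho_x$. For even $k$, the operator $M_k$ is then diagonal with entries $M_k(x)$, and the recursion reads
\begin{align}\label{eq:cq}
M_0(x)=(\tr\rho_x)^\alpha,\qquad M_{k+1}=\sum_xM_k(x)^s\rho_x^\alpha,\qquad M_{k+2}(x)=\tr[\rho_x^\alpha M_{k+1}^s].
\end{align}
Suppose that both marginals of $\rho$ are positive definite, and let $1\leq k\leq n$. With $\rho$ held fixed, the last $n-k$ steps express $T_n$ as a smooth function of $M_k$. We denote its gradient at $M_k(\rho)$ by $G_k$, with entries $G_k(x)$ for even $k$.

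If $\rho$ has a one-dimensional direct summand $p\proj{x,y}$, then this summand contributes $p^{\nu_n}$ to $T_n$. As a function of $M_k(x)$, the contribution is a multiple of $M_k(x)^{s^{n-k}/\alpha}$. Hence, for even $k$,
\begin{align}\label{eq:edge}
M_k(x)=p^{\alpha\nu_k},\qquad G_k(x)=\frac{s^{n-k}}{\alpha}p^{\nu_n-\alpha\nu_k}.
\end{align}
We will also use the identity $\alpha\nu_2+1-\alpha=\nu_1$.

\begin{lem}[Orders below $\frac12$]\label{lem:small}
If $\alpha\in(0,\frac12)$ and $n\geq2$, then $I_\alpha^{(n)}$ is not monotone.
\end{lem}

\begin{proof}
\emph{Step 1: monotonicity implies $G_1\geq0$.} Let $\rho$ be as above and let $\ket\phi\in B$ be a unit vector. Enlarge $B$ by an orthogonal unit vector $\ket*$. Let $\rho_\eta$ arise from $\rho$ by adding two letters to $A$, with operators $\eta\proj\phi$ and $\eta\proj*$. Let $\rho_\eta'$ arise from $\rho_\eta$ by merging these two letters. In both operators, let $x_\phi$ be the new letter that carries $\ket\phi$.

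For odd $k$, the operator $M_k$ is block diagonal with respect to $B\oplus\mathbb C\ket*$. By induction in~\eqref{eq:cq}, the following holds for both operators as $\eta\to0$. The part of $M_k$ on the old letters or the old space is $M_k(\rho)+\mathcal O(\eta)$, the entries at new letters are $\mathcal O(\eta^\alpha)$, and the entry at $\ket*$ is $\mathcal O(\eta)$. Consequently, for even $k\geq2$ and for both operators,
\begin{align}\label{eq:new-letter}
M_k(x_\phi)=\eta^\alpha\big(\bra\phi M_{k-1}(\rho)^s\ket\phi+o(1)\big).
\end{align}

The new letters enter the old part of $M_{k+1}$ only through the term $M_k(x_\phi)^s\eta^\alpha\proj\phi$. For $k\geq2$, these terms agree for $\rho_\eta$ and $\rho_\eta'$ up to $o(\eta)$, by~\eqref{eq:new-letter}. For $k=0$, they are $\eta\proj\phi$ and $2^{1-\alpha}\eta\proj\phi$, respectively.

The direct contributions of the new entries to $T_n$ also agree up to $o(\eta)$. For odd $n$, they are $\mathcal O(\eta^{1/\alpha})$. For even $n$, we use~\eqref{eq:new-letter} and the fact that the second new letter of $\rho_\eta$ contributes $\eta^{\nu_n}=o(\eta)$. The chain rule now gives
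\begin{align}
T_n(\rho_\eta')-T_n(\rho_\eta)=\eta(2^{1-\alpha}-1)\bra\phi G_1\ket\phi+o(\eta).
\end{align}
So it suffices to find $\rho$ for which $G_1$ has a negative eigenvalue.

\emph{Step 2: choice of $\rho$.} Let $B$ have the orthonormal basis $\ket1,\ket2,\ket3$. For $\delta,\theta\in(0,1]$, let
\begin{align}
\rho_0\coloneqq\proj1,\qquad\rho_1\coloneqq\delta\proj\psi+2\proj3,\qquad\ket\psi\coloneqq\cos\theta\ket1+\sin\theta\ket2.
\end{align}
Put $g_x\coloneqq G_2(x)/M_0(x)^s$. Since $s>1$ and $1/\alpha>1$, the maps $M\mapsto|M|^s$ and $M\mapsto\tr[|M|^{1/\alpha}]$ are continuously differentiable on all self-adjoint matrices~\cite[Section~V.3]{bhatia1997matrix}. Hence $g_0,g_1$ extend continuously to $(\delta,\theta)\in[0,1]^2$. At $\delta=0$,~\eqref{eq:edge} gives
\begin{align}
g_0=\frac{s^{n-2}}{\alpha},\qquad g_1=\frac{s^{n-2}}{\alpha}2^{\nu_n-\nu_1},
\end{align}
and these differ because $n\geq2$. Fix $\delta>0$ so small that $g_0\neq g_1$ at $(\delta,0)$, and let $\theta\to0$.

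By the chain rule, $G_1$ is the derivative of $M\mapsto M^s$ at $M_1$, applied to $W\coloneqq\sum_xG_2(x)\rho_x^\alpha$. On the span of $\ket1$ and $\ket2$,
\begin{align}
M_1=\proj1+m\proj\psi,\qquad W=g_0\proj1+g_1m\proj\psi,
\end{align}
where $m\coloneqq\delta^\alpha(2+\delta)^{1-\alpha}$. There $M_1$ has positive eigenvalues $\lambda_1\to1+m$ and $\lambda_2\to0$, with eigenvectors
\begin{align}
\ket{\chi_1}=\ket1+\frac{m\theta}{1+m}\ket2+\mathcal O(\theta^2),\qquad
\ket{\chi_2}=\ket2-\frac{m\theta}{1+m}\ket1+\mathcal O(\theta^2).
\end{align}
In this basis,
\begin{align}
W_{11}=\mathcal O(1),\qquad W_{12}=(g_1-g_0)\frac{m\theta}{1+m}+o(\theta),\qquad W_{22}=\mathcal O(\theta^2).
\end{align}
The derivative multiplies these entries by the divided differences of $t\mapsto t^s$~\cite[Section~V.3]{bhatia1997matrix}. Thus
\begin{align}
(G_1)_{11}=\mathcal O(1),\quad(G_1)_{12}=\big((1+m)^{s-1}+o(1)\big)W_{12},\quad(G_1)_{22}=s\lambda_2^{s-1}W_{22}=o(\theta^2).
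\end{align}
For small $\theta$, this $2\times2$ block has negative determinant.
\end{proof}

\begin{lem}[Orders above $1$]\label{lem:large}
If $\alpha>1$ and $n\geq2$, then $I_\alpha^{(n)}$ is not classically monotone.
\end{lem}

\begin{proof}
Suppose that it is. Let $P(x,y)\geq0$ have positive marginals. For a non-zero vector $w\geq0$, add a letter to $B$ whose column is $\eta w$. For even $k$, put $S_k(w)\coloneqq\sum_xM_k(x)^sw(x)^\alpha$, where $M_k=M_k(P)$.

By induction, the old entries of all iterates change by $\mathcal O(\eta)$, and the entry of $M_{k+1}$ at the new letter is $\eta^\alpha(S_k(w)+\mathcal O(\eta))$. The new letter therefore adds the term $\eta w(x)^\alpha S_k(w)^s+\mathcal O(\eta^2)$ to $M_{k+2}(x)$. It also changes $M_0$, by a term that is linear in $w$ to first order in $\eta$. Hence $T_n$ changes by $\eta\varphi(w)+o(\eta)$, where
\begin{align}
\varphi(w)=\ell(w)+\sum_{\substack{2\leq k\leq n\\k\text{ even}}}S_{k-2}(w)^s\sum_xG_k(x)w(x)^\alpha+\mathbf 1_{n\text{ odd}}\,S_{n-1}(w)^{1/\alpha}
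\end{align}
and $\ell$ is linear. The first-order effects of two new letters add up, and merging the two letters must not increase $T_n$. So $\varphi(w+w')\leq\varphi(w)+\varphi(w')$. Being homogeneous of degree one, $\varphi$ is convex.

Let $a$ be a letter of $A$ that belongs to a one-dimensional direct summand of weight $1$, and let $b$ be another letter. Let $w_t$ have the entry $1$ at $a$, the entry $t\geq0$ at $b$, and zeros elsewhere. By~\eqref{eq:edge}, $\varphi(w_t)$ is an affine function of $t$ plus $Ct^\alpha+o(t^\alpha)$ as $t\to0$, where
\begin{align}\label{eq:C}
\alpha C=\sum_{\substack{2\leq k\leq n\\k\text{ even}}}\big(\alpha G_k(b)+s^{n-k+1}M_{k-2}(b)^s\big)+\mathbf 1_{n\text{ odd}}\,M_{n-1}(b)^s.
\end{align}
Since $\alpha>1$, convexity forces $C\geq0$. We now choose the rest of $P$ so that $C<0$.

\emph{Case 1: $n$ even.} Let $b$ belong to a one-dimensional direct summand of weight $p$. By~\eqref{eq:edge},
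\begin{align}
\alpha C=\sum_{\substack{2\leq k\leq n\\k\text{ even}}}\big(s^{n-k}p^{\nu_n-\alpha\nu_k}+s^{n-k+1}p^{(1-\alpha)\nu_{k-2}}\big).
\end{align}
The second term for $k=2$ is $s^{n-1}p^{1-\alpha}<0$. All other terms have an exponent larger than $1-\alpha$. Indeed,~\eqref{eq:nu-order} gives $(1-\alpha)\nu_{k-2}>1-\alpha$ for $k>2$, and
\begin{align}
\nu_n-\alpha\nu_k\geq\nu_n-\alpha\nu_2=\nu_n-\nu_1+1-\alpha>1-\alpha.
\end{align}
So $C<0$ for small $p$.

\emph{Case 2: $n$ odd.} Let the rest of $P$ have letters $a',a'',b$ in $A$ and $y',y''$ in $B$, with the non-zero entries
\begin{align}
P(a',y')=1,\qquad P(a'',y'')=p,\qquad P(b,y')=\varepsilon,\qquad P(b,y'')=\varepsilon p^{-s\nu_{n-2}}.
\end{align}
Fix $p$ and let $\varepsilon\to0$. By induction, $b$ contributes only $\mathcal O(\varepsilon)$ to the entries at $y'$ and $y''$. Hence $M_k(y')\to1$ and $M_k(y'')\to p^{\alpha\nu_k}$ for odd $k$, and $\varepsilon^{-\alpha}M_k(b)\to m_k$ for even $k$. Here $m_0\geq1$ and
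\begin{align}
m_k=1+p^{(1-\alpha)(\nu_{k-1}-\nu_{n-2})}\qquad(k\geq2).
\end{align}
In particular, $m_k^s\leq1$ for all even $k$, and $m_{n-1}=2$.

Each step of the recursion reverses the order because $s<0$. As $n-k$ is odd, all $G_k(b)$ in~\eqref{eq:C} are non-positive. Differentiating $T_n=\sum_yM_n(y)^{1+s}$ gives
\begin{align}
\alpha G_{n-1}(b)=sM_{n-1}(b)^{s-1}\sum_yP(b,y)^\alpha M_n(y)^s=sM_{n-1}(b)^{s-1}M_{n+1}(b).
\end{align}
There are at most $n$ positive terms in~\eqref{eq:C}, so
\begin{align}
\limsup_{\varepsilon\to0}\varepsilon^{-\alpha s}\alpha C\leq s2^{s-1}m_{n+1}+n.
\end{align}
By~\eqref{eq:nu-order}, $\nu_n>\nu_{n-2}$, so $m_{n+1}\to\infty$ as $p\to0$. Choosing first $p$ and then $\varepsilon$ small gives $C<0$.
\end{proof}

The last counterexample reflects the known failure of data processing for the Petz divergence of order $\alpha>2$.

\begin{lem}[Orders above $2$]\label{lem:two}
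If $\alpha>2$, then $I_\alpha^{(1)}$ is not monotone.
\end{lem}

\begin{proof}
The function $t\mapsto t^\alpha$ is not operator convex~\cite[Chapter~V]{bhatia1997matrix}. So there are $w,w'\geq0$ for which $Z\coloneqq2(\frac{w+w'}{2})^\alpha-w^\alpha-(w')^\alpha$ has a positive eigenvalue. After adding a one-dimensional block and rescaling, we may assume that $\tr w=\tr w'=1$. Every positive definite matrix is a multiple of $\kappa^{1-\alpha}$ for some state $\kappa>0$. We can therefore choose such a state with $\tr[\kappa^{1-\alpha}Z]>0$.

Let $A$ have three letters, with operators $\kappa$, $\eta w$ and $\eta w'$. Then $M_1=\kappa^\alpha+\eta(w^\alpha+(w')^\alpha)$, and merging the last two letters adds $\eta Z$ to $M_1$. This changes $T_1$ by $\frac\eta\alpha\tr[\kappa^{1-\alpha}Z]+o(\eta)$, which is positive for small $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:classification}}
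\begin{proof}
By Lemma~\ref{lem:isolation}, $F$ is monotone if and only if it is a non-negative combination of monotone levels, and likewise for classical monotonicity. It remains to list these levels.

Level $1$ is $I_\alpha^{\ud}$. It is classically monotone for every $\alpha$ and monotone for $\alpha\leq2$. By Lemma~\ref{lem:two}, it is not monotone for $\alpha>2$.

A level $k\geq2$ is monotone for $\alpha\in[\frac12,1)$ by Corollary~\ref{cor:hierarchy}, and classically monotone for $\alpha\in(0,1)$ by Remark~\ref{rem:classical}. It is not monotone for $\alpha<\frac12$ by Lemma~\ref{lem:small}, and not classically monotone for $\alpha>1$ by Lemma~\ref{lem:large}. This proves~(a) and~(b).

The last assertion follows from~(b) and~\eqref{eq:v-levels}. For $\alpha<1$, the coefficient of $I_\alpha^{(k-1)}$ is negative. For $\alpha>1$, the coefficient of $I_\alpha^{(k)}$ is non-zero.
\end{proof}

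\section{Proofs for Section~\ref{ssec:independence}}\label{app:independence}

The proof of Theorem~\ref{thm:independence} uses pairs of PMFs whose R\'enyi entropies nearly touch at one prescribed order.

\begin{lem}[Touching entropy profiles]\label{lem:profiles}
Let $\mu_0\in\mathbb R\setminus\{1\}$. There is a continuous function $V_{\mu_0}:[-\infty,\infty]\to[0,\infty)$ that vanishes only at $\mu_0$, satisfies $V_{\mu_0}(\pm\infty)=1$, and has the following property. For all integers $N\geq1$, all $a\in\mathbb R$ and all $\varepsilon>0$, there are finitely supported PMFs $p,p'$ with
\begin{align}
|H_\mu(p)-H_\mu(p')-NV_{\mu_0}(\mu)+a|\leq\varepsilon\qquad\text{for all }\mu\in[-\infty,\infty].
\end{align}
\end{lem}

\begin{proof}
For a real random variable $\xi$ with finitely many values, let $K_\xi(\mu)\coloneqq\frac1{1-\mu}\log\mathbb E[e^{(1-\mu)\xi}]$. This function extends continuously to $[-\infty,\infty]$, with values $\max\xi$, $\mathbb E[\xi]$ and $\min\xi$ at $-\infty$, $1$ and $\infty$.

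Put $b\coloneqq e^{1-\mu_0}\neq1$. Let $\xi$ take the values $1$ and $3$ with probabilities proportional to $b^2+2b$ and $1$. Let $\xi'$ take the values $0$ and $2$ with probabilities proportional to $b^2$ and $1+2b$. Then, for $t>0$,
\begin{align}
\mathbb E[t^\xi]-\mathbb E[t^{\xi'}]=\frac{(t-1)(t-b)^2}{(1+b)^2}.
\end{align}
Define $V_{\mu_0}\coloneqq K_\xi-K_{\xi'}$. Setting $t=e^{1-\mu}$ shows that $V_{\mu_0}(\mu_0)=0$ and that $V_{\mu_0}(\mu)>0$ for real $\mu\notin\{1,\mu_0\}$. Furthermore, $V_{\mu_0}(1)=(1-b)^2/(1+b)^2>0$ and $V_{\mu_0}(\pm\infty)=1$.

Let $\zeta$ be any random variable with finitely many values $\zeta_i$, of probabilities $\pi_i>0$. Split the $i$-th value into $\lceil\pi_ie^{R+\zeta_i}\rceil$ equally likely letters. The resulting PMF $p$ satisfies $-\log p(x)=R+\zeta_i+o(1)$ on these letters as $R\to\infty$. Hence $H_\mu(p)=R+K_\zeta(\mu)+o(1)$, uniformly in $\mu$. Construct $p$ in this way from a sum of $N$ independent copies of $\xi$. Construct $p'$ from a sum of $N$ independent copies of $\xi'$, with $R+a$ in place of $R$. For large $R$, these PMFs have the required property.
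\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:independence}]
For a PMF $z$ on $\mathbb Z_d$, let $\Gamma_z$ be the CC state with PMF $z(y-x)/d$. We use states of the form $\Gamma_z\otimes C_p$. Exchanging $A$ and $B$ only reflects $z$, which affects none of the formulas below. We postpone the measures $I_\beta^{\dd}$ with $\beta\leq\frac12$ to Step~3.

\emph{Step 1: values of the measures.} Every other measure $J$ under consideration, including $I_\alpha^{(n)}$, satisfies
\begin{align}\label{eq:signature}
J(\Gamma_z\otimes C_p)=\log d-H_\beta(z)+H_\mu(p),
\end{align}
where $\beta$ is the order of $J$ and $\mu$ depends only on $J$.

For $I_\beta^{(m)}$, we have $\mu=\nu_m(\beta)$. This follows from Remark~\ref{rem:rules}, since all normalized iterates of $\Gamma_z$ are uniform. For $I_\beta^{\dd}$ with $\beta>\frac12$, we have $\mu=\lim_m\nu_m(\beta)=\frac{\beta}{2\beta-1}$, by~\eqref{eq:v-levels} and the convergence of classical alternating minimization. Direct calculation gives $\mu=2-\beta$ for $I_\beta^{\uu}$, $\mu=1+\lambda\frac{1-\beta}{\beta}$ for~\eqref{eq:two-parameter}, and $\beta=\mu=1$ for the mutual information.

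For $\beta<1$, the sequence $\nu_m(\beta)$ increases with $m$, and $2-\beta\leq\nu_1(\beta)$. So the pairs $(\beta,\mu)$ of the competing measures all lie in the set
\begin{align}
\Omega\coloneqq\{(\beta,\mu)\in(0,\infty)\times\mathbb R:\ \beta\geq1\ \text{ or }\ \mu\leq\nu_{n-1}(\beta)\ \text{ or }\ \mu\geq\nu_{n+1}(\beta)\}.
\end{align}
Let $\nu\coloneqq\nu_n(\alpha)>1$. The pair $(\alpha,\nu)$ of $I_\alpha^{(n)}$ is not in the closure of $\Omega$. By Lemma~\ref{lem:profiles} and the compactness of $[-\infty,\infty]$,
\begin{align}
c\coloneqq\inf_{(\beta,\mu)\in\Omega}\big(V_\alpha(\beta)+V_\nu(\mu)\big)>0.
\end{align}

\emph{Step 2: choice of the states.} By Lemma~\ref{lem:profiles}, there are PMFs $z,z'$ with
\begin{align}
|H_\beta(z')-H_\beta(z)-V_\alpha(\beta)|\leq\frac c8\qquad\text{for all }\beta.
\end{align}
Padding with zeros, we regard both as PMFs on the same $\mathbb Z_d$. Fix an integer $N\geq\log d+c$. By the same lemma, there are PMFs $p,p'$ with
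\begin{align}\label{eq:choice-p}
\Big|H_\mu(p)-H_\mu(p')-NV_\nu(\mu)+\frac c2\Big|\leq\frac c8\qquad\text{for all }\mu.
\end{align}
Let $\rho\coloneqq\Gamma_z\otimes C_p$ and $\rho'\coloneqq\Gamma_{z'}\otimes C_{p'}$. By~\eqref{eq:signature}, $J(\rho)-J(\rho')$ differs from $V_\alpha(\beta)+NV_\nu(\mu)-\frac c2$ by at most $\frac c4$. It is therefore at least $\frac c4$ if $(\beta,\mu)\in\Omega$, and at most $-\frac c4$ for $J=I_\alpha^{(n)}$.

\emph{Step 3: the doubly minimized PRMI of order $\beta\leq\frac12$.} For any PMFs $q,Q,R$,
\begin{align}
\sum_xq(x)^\beta(Q(x)R(x))^{1-\beta}\leq\max_xq(x)^\beta\sum_x\sqrt{Q(x)R(x)}\leq\max_xq(x)^\beta,
\end{align}
with equality for suitable point masses. By data processing, the minimization in~\eqref{eq:dd} may be restricted to diagonal states when the given state is CC. This recovers the known formula $I_\beta^{\dd}(C_q)=\frac{\beta}{1-\beta}H_\infty(q)$~\cite{lapidoth2019two}.

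Local channels convert $\rho$ into $C_p$, and $U_d\otimes C_{p'}$ into $\rho'$. By monotonicity and~\eqref{eq:choice-p},
\begin{align}
I_\beta^{\dd}(\rho)-I_\beta^{\dd}(\rho')\geq\frac{\beta}{1-\beta}\big(H_\infty(p)-H_\infty(p')-\log d\big)\geq\frac{\beta}{1-\beta}\Big(N-\frac{5c}{8}-\log d\Big)>0.
\end{align}
This proves the theorem and Remark~\ref{rem:two-parameter}.
\end{proof}

\end{document}
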